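# Hiding skills in a two-layer network: a sharp width threshold for localization in additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is known to learn the additive model $f_*(x)=M^{-1/2}\sum_{m=1}^M f_m(\langle v_m,x\rangle)$ by *localizing* each task in a few neurons. We ask whether localization is forced by the fit alone, however the network was found. For orthonormal features and links of degree $q\ge3$, the answer changes sharply at width $(q-1)M$. Every two-layer network of width at most $(q-1-\delta)M$ and small constant $L^2$ error has a constant fraction of tasks whose features correlate with the span of $O(1)$ neurons. At width $(q-1+\delta)M$, there is an exact network in which no set of $\delta M/q$ neurons correlates with any feature. More precisely, a localized task costs one neuron and a hidden task costs $q-1$. The lower bound is independent of $M$ and the input dimension, and it allows arbitrary activations and weights. For general links, including overcomplete models, we show that the Hermite mass above degree $O(J/M)$ can be fitted at width $J$ only by neurons aligned with the features. For a ReLU target and error $\varepsilon$, this identifies the critical width as $\Theta(M\varepsilon^{-4/3})$.

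## 1 Introduction

We consider two-layer networks that approximate a sum of many single-index functions of a standard Gaussian input $x\in\mathbb R^d$,

$$f_*(x)=\frac1{\sqrt M}\sum_{m=1}^M f_m(\langle v_m,x\rangle). \tag{1}$$

Oko, Song, Suzuki and Wu [OSSW24] proposed (1), with nearly orthogonal features $v_m$ and growing $M$, as a model for the simultaneous acquisition of many skills. They proved that layer-wise SGD learns $f_*$, and that each $v_m$ attracts its own group of neurons during training. They call this *skill localization*.

Their theorem concerns one algorithm. It leaves open whether localization reflects a bias of SGD or a constraint on every accurate network. The distinction matters in three places.

- **Interpretability.** Skills and features are often sought in small sets of neurons [PSZA23, GNP+23]. A guarantee that depends only on width and loss would apply to any training procedure.
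- **Identifiability of wide networks.** When $M$ is large, constant error is enough to drop a constant fraction of the tasks entirely. Perturbation arguments around an exact fit do not reach this regime.
- **Tensor decomposition.** Each Hermite component of (1) is a symmetric tensor, and a network supplies an approximate decomposition of it. This decomposition may have extra terms and arbitrarily large cancellations.

We therefore ask two questions.

1. Does small population error force a network to localize the tasks?
2. How many neurons does it take to fit a task *without* localizing it?

### 1.1 Our Contributions

We call a task localized if its feature can be predicted, to a prescribed accuracy, from a bounded number of neurons. Otherwise we call it hidden. Table 1 summarizes the bounds for polynomial links.

- In Section 3 we prove that a network with $H$ hidden tasks and small constant error has width at least $(1-\delta)\,[M+(q-2)H]$ (Theorem 1). We match this with exact networks (Theorem 2). As the width crosses $(q-1)M$, the number of neurons that may be needed to detect a feature jumps from $O(1)$ to $\Omega(M)$.
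- In Section 4 we treat arbitrary square-integrable links and allow $M\gg d$. We bound the average misalignment between a feature and its nearest neuron in terms of the width, the error and the Hermite tail of the links (Theorem 4). The resulting width threshold has the optimal order for ReLU targets.

| What the network avoids | Neurons per task, lower bound | Neurons per task, upper bound |
|---|---|---|
| $O(1)$ neurons correlate with $v_m$ | $q-1$ | $q-1$ |
| $O(1)$ neurons nearly determine $v_m$ | $q-2$ | $q-1$ |
| One neuron is nearly parallel to $v_m$ | $q/7$ | $q/2$ |

*Table 1. Cost of hiding all tasks, for links of degree $q$. We let $M\to\infty$ first, and then send the error and the tolerances to zero.*

### 1.2 Related Works

**Specialization of neurons.** Localization is derived from SGD dynamics in [OSSW24, RNWL25]. Results that do not depend on the algorithm typically give the student the teacher's activation, and require zero loss [ŞGJ+21] or loss inverse polynomial in $M$ [ZGJ21]. Recent work [TPI+26] exhibits non-aligned exact ReLU representations of a two-neuron teacher and shows that SGD avoids them. In models of superposition [EHO+22], features share neurons because neurons are scarce. In our setting, spreading a task over many neurons requires a surplus of them.

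**Uniqueness of tensor decompositions.** The closest earlier result is the splitting theorem of Lovitz and Petrov [LP23], which generalizes Kruskal's theorem [Kru77]. It implies that a linear relation among $q$-th tensor powers which does not split, and whose vectors span $n$ dimensions, has at least $q(n-1)+2$ terms. At zero error, the constant $q-1$ can be read off from this bound. The proof uses exact linear dependence and gives no error tolerance. The robust Kruskal theorem of [BCV14] compares decompositions of equal length and bounded norm, at error inverse polynomial in the rank. The perturbation bounds of [AY20] assume that both decompositions are nearly orthogonal. Theorem 1 shows that the constant $q-1$ survives constant relative error, with no assumption on the competing decomposition.

**Tools.** Our construction adapts packed secret sharing [FY92] and Lagrange coded computing [YLR+19] to real Gaussian inputs; see also the extremal examples in [Der13, LP23]. Removing terms by contracting a tensor with vectors orthogonal to them is standard, and appears for instance in [BCV14]. To choose which terms to remove, we use Frankl's random-walk bound for multiply intersecting families [Fra87]. A weighted bound of this type was used for hardness of approximation in [DGKR05].

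## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, and $[J]=\{1,\dots,J\}$. All $L^2$ norms are with respect to the standard Gaussian measure. The $h_i$ are the orthonormal Hermite polynomials.

### 2.1 Assumptions on Target Function

Throughout, $\|v_m\|=1$ and $f_m=\sum_{i\ge0}\alpha_{m,i}h_i$, with $\|f_m\|_{L^2}\le1$. Section 3 uses the following condition.

**Assumption 1.** The features $v_1,\dots,v_M$ are orthonormal. For some $q\ge3$ and $a>0$, we have $|\alpha_{m,q}|\ge a$ for every $m$.

For polynomial links one takes $q$ to be the degree. Exact orthogonality is only a convenience: Appendix B.4 extends the lower bound to the nearly orthogonal features analyzed in [OSSW24].

### 2.2 Networks and Localization

A *network of width $J$* is a function

$$\hat f(x)=\sum_{j=1}^J\sigma_j(\langle w_j,x\rangle),\qquad \|w_j\|=1,\quad \sigma_j\in L^2 .$$

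Its *error* is $\varepsilon=\|f_*-\hat f\|_{L^2}$. Biases, scales and output weights are absorbed into the $\sigma_j$, which are unrestricted and may differ between neurons. Our lower bounds therefore cover ReLU networks and the polynomial networks of [OSSW24]. They remain valid if $J$ counts only distinct directions.

**Definition 1 (Localized and hidden tasks).** For $I\subseteq[J]$, let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{w_j:j\in I\}$, and put $R_m(I)=\|\Pi_Iv_m\|^2$. Task $m$ is *$(s,c)$-localized* if $R_m(I)\ge c$ for some $I$ with $|I|\le s$. Otherwise it is *$(s,c)$-hidden*. We write $H(s,c)$ for the number of $(s,c)$-hidden tasks.

**Remark.**

- $R_m(I)$ is the variance of $\langle v_m,x\rangle$ explained by the best linear probe on the pre-activations in $I$. Nonlinear probes are controlled by the same quantity: the best predictor of $f_m(\langle v_m,x\rangle)$ from these pre-activations explains variance $\sum_{i\ge1}\alpha_{m,i}^2R_m(I)^i$.
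- The alignment proved in [OSSW24] corresponds to $s=1$ and $c$ close to one. A small constant $c$ corresponds to weak recovery.

## 3 The Width Threshold

### 3.1 Narrow Networks Must Localize

**Theorem 1 (Cost of hiding).** *Under Assumption 1, fix $\eta\in(0,1/4)$ and set*

$$s=\Big\lceil \frac q\eta\log\frac1\eta\Big\rceil,\qquad c=\frac{a^2\eta^{q-1}}{16}.$$

*Every network with $\varepsilon^2\le a^2\eta^q/(4q)$ satisfies*

*(a)* $J\ge(1-4\eta)\,[\,M+(q-2)\,H(s,c)\,]$;

*(b)* $J\ge(1-4\eta)\,[\,M+(q-3)\,H(s,1-\eta)\,]$;

*(c)* $J\ge\frac q7\,H(1,1-\eta)-\eta M$.

The probe size, the correlation and the permitted error do not depend on $M$, $d$ or $J$. The proof uses only the degree-$q$ Hermite component. The theorem therefore applies equally to any symmetric decomposition that approximates $\sum_m\alpha_{m,q}v_m^{\otimes q}$ within $\varepsilon\sqrt M$ in Frobenius norm.

### 3.2 Wider Networks Can Hide

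**Theorem 2 (Exact networks with hidden tasks).** *Under Assumption 1, suppose that every $f_m$ has degree $q$. Let $1\le n\le M$, $s\ge1$, $d\ge M+s$ and $c>0$. There is a network with*

$$\hat f=f_*,\qquad J\le M+(q-2)n+qs,\qquad H(s,c)\ge n .$$

*If every $f_m$ equals $h_q$, then every $\sigma_j$ is a multiple of $h_q$.*

Thus Theorem 1(a) is tight for every proportion of hidden tasks, even when the student has the teacher's activation. In particular, we obtain a sharp transition.

**Corollary 3.** *Under Assumption 1, suppose that every $f_m$ has degree $q$, and fix $\delta\in(0,1)$.*

*(i) There are $s,c,\varepsilon_0>0$, depending only on $(q,a,\delta)$, such that every network with $J\le(q-1-\delta)M$ and $\varepsilon\le\varepsilon_0$ has at least $\delta M/(2q)$ tasks that are $(s,c)$-localized.*

*(ii) Suppose $M\ge q/\delta$ and $d\ge2M$. For every $c>0$, there is an exact network with $J\le(q-1+\delta)M$ in which every task is $(\lfloor\delta M/q\rfloor,c)$-hidden.*

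**Proof.** If $L$ tasks are localized, Theorem 1(a) gives $J\ge(q-1)M-4\eta qM-qL$. Taking $\eta=\delta/(8q)$ proves (i). Part (ii) is Theorem 2 with $n=M$. ∎

**Remark.**

- The threshold is set by the degree of the links, whereas the SGD sample complexity in [OSSW24] is set by their information exponent.
- For cubic links, as in the experiment of [OSSW24], the threshold is $2M$.
- Alignment of single neurons can fail earlier, at width $qM/2$ (Appendix C).

### 3.3 Outline of Theoretical Analysis

Say that a group of neurons *misses* task $m$ if $v_m$ is far from its span. Such a group has a normal vector that correlates with $v_m$. Contracting the degree-$q$ tensor with this vector deletes the whole group, however large its coefficients are, while keeping a constant part of task $m$.

We can contract $q-1$ times and still be left with a vector. So if $q-1$ groups that miss task $m$ cover all but $s$ neurons, those $s$ neurons must correlate with $v_m$. The approximation error has Frobenius norm of order $\sqrt M$ and could overwhelm this vector. We prevent that by adding the few large singular directions of the error to every span.

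For a hidden task, no such cover exists. Frankl's bound turns this into a probabilistic statement: a random group containing slightly more than a $1/(q-1)$ fraction of the neurons almost never misses the task. That group therefore nearly spans most hidden features at once. It has about $J/(q-1)$ members, so $H$ cannot be much larger than $J/(q-1)$. Counting the localized tasks as well gives Theorem 1(a).

For Theorem 2, we pass a polynomial curve through the features and place the neurons at other points of the curve. Interpolation recovers the target. A large term that vanishes at the features masks them from any $s$ neurons.

## 4 General Link Functions

A non-polynomial link has nonzero Hermite coefficients of arbitrarily large degree. Theorem 1 then applies at every constant ratio $J/M$, but its error tolerance decays exponentially in the degree. The next theorem removes this loss and also allows overcomplete features.

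**Theorem 4 (High degrees force alignment).** *Suppose that, for some integer $r\ge1$, the matrix $(\langle v_m,v_{m'}\rangle^r)_{m,m'}$ has its spectrum in $[1/2,2]$. Let $k\ge9r$ be an integer with*

$$\tau_k:=\min_m\sum_{i\ge k}\alpha_{m,i}^2>0 .$$

*Then every network satisfies*

$$\frac1M\sum_{m=1}^M\Big(1-\max_j\langle w_j,v_m\rangle^{2r}\Big)\le\frac{200\,rJ}{kM}+\frac{3\varepsilon^2}{\tau_k}.$$

By Gershgorin's theorem, the spectral condition holds whenever $M\max_{m\ne m'}|\langle v_m,v_{m'}\rangle|^r\le1/2$. For $M\asymp d^\gamma$ uniformly random features, any $r>2\gamma$ works with high probability.

**Corollary 5 (ReLU targets).** *Let the features be orthonormal, let $f_m(z)=\max(z,0)$, and suppose $d\ge2M$. Let $\varepsilon\in(0,1]$.*

*(i) Every network with $J\ge M$ and error at most $\varepsilon$ satisfies*

$$\frac1M\sum_m\Big(1-\max_j\langle w_j,v_m\rangle^2\Big)\le C\Big(\frac{J\varepsilon^{4/3}}{M}\Big)^{3/5}.$$

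*(ii) For every $c>0$, some network with $J\le CM\varepsilon^{-4/3}$ and error at most $\varepsilon$ has every task $(M,c)$-hidden.*

*Here $C$ is an absolute constant.*

**Proof.** The Hermite coefficients of ReLU satisfy $\alpha_i^2\asymp i^{-5/2}$ for even $i\ge2$, and vanish for odd $i\ge3$. Hence $\tau_k\asymp k^{-3/2}$. For (i), apply Theorem 4 with $r=1$ and $k=\lceil9(J/(M\varepsilon^2))^{2/5}\rceil$. For (ii), truncate the links at an even degree $q\ge4$ with $q\asymp\varepsilon^{-4/3}$ and $\tau_{q+1}\le\varepsilon^2$. Then apply Theorem 2 with $n=s=M$. ∎

The network in (ii) has polynomial activations. We do not claim that the same width suffices for a ReLU student.

## 5 Conclusion and Future Directions

For additive models with links of degree $q$, accuracy alone forces localization below width $(q-1)M$. Above this width, the error cannot distinguish localized networks from networks that hide every task, so an explanation of localization must use more than the fit.

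The last two rows of Table 1 remain open. We do not know whether nearly perfect probes of bounded size must exist all the way up to width $(q-1)M$, or whether single-neuron alignment is forced up to $qM/2$. Our hiding networks also rely on cancellation between neurons, and we do not claim that a training algorithm finds them. It would be useful to determine the tradeoff between width, weight norm and probe size.

## Appendix A: Preliminaries

### A.1 Hermite Components

Write $\sigma_j=M^{-1/2}\sum_i\beta_{j,i}h_i$, and define

$$\Delta_i=\sum_{m=1}^M\alpha_{m,i}v_m^{\otimes i}-\sum_{j=1}^J\beta_{j,i}w_j^{\otimes i}.$$

For unit vectors $u,w$ we have $\mathbb E[h_i(\langle u,x\rangle)h_k(\langle w,x\rangle)]=\delta_{ik}\langle u,w\rangle^i$. Therefore

$$\sum_{i\ge0}\|\Delta_i\|^2=\varepsilon^2M. \tag{2}$$

We write $\Delta_i(u_1,\dots,u_l)$ for the contraction of $l$ slots of $\Delta_i$ with $u_1,\dots,u_l$. Contraction with a unit vector does not increase the norm.

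### A.2 Families That Cannot Cover

Under $\mathbb P_\pi$, the random set $G\subseteq[J]$ contains each element independently with probability $\pi$. The next lemma is a weighted form of Frankl's bound [Fra87], stated for complements. We include its proof.

**Lemma 6.** *Let $b,t\ge1$ be integers, let $\rho\in(0,1)$, and put*

$$\pi=\frac1{1+\rho+\dots+\rho^{b-1}}=\frac{1-\rho}{1-\rho^b}.$$

*Let $\mathcal D\subseteq2^{[J]}$ be a family in which any $b$ members, not necessarily distinct, leave at least $t$ elements of $[J]$ uncovered. Then $\mathbb P_\pi(G\in\mathcal D)\le\rho^t$.*

**Proof.** If $b=1$, then $\pi=1$ and $[J]\notin\mathcal D$, so the claim holds. Assume $b\ge2$. Among families with the stated property, choose $\mathcal D$ of largest probability. Subject to that, maximize $\sum_{G\in\mathcal D}\sum_{j\in G}j$. Adding subsets of members preserves the property, so $\mathcal D$ is closed under taking subsets.

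*Shifting.* Fix $i<j$. Replace each member $G$ with $i\in G$ and $j\notin G$ by $G-i+j$, unless the latter is already a member. This preserves the probability of the family.

It also preserves the property. Compare the union of $b$ new members with the union of their preimages. The two agree outside $\{i,j\}$. The new union can be larger only if it contains both $i$ and $j$, while the old union omits $j$. In that case one preimage was moved, and so contains $i$. Another preimage $G$ contains $i$ and was not moved, so $G-i+j\in\mathcal D$. Substituting $G-i+j$ for $G$ exhibits the new union as a union of $b$ members of $\mathcal D$.

By the choice of $\mathcal D$, no member is moved. Thus $\mathcal D$ is closed under replacing an element of a member by a larger unused element.

*A hitting condition.* We claim that every $G\in\mathcal D$ satisfies

$$|G\cap[t+kb]|\le k\quad\text{for some }k\ge0\text{ with }t+kb\le J. \tag{3}$$

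Otherwise, for every such $k$, the $(k+1)$-st smallest element of $G$ exists and is at most $t+kb$. By deleting elements and moving the others upward, largest first, we obtain

$$\{t+l+kb:k\ge0\}\cap[J]\in\mathcal D\qquad(l=0,\dots,b-1).$$

These $b$ sets leave at most $t-1$ elements uncovered, a contradiction.

*The random walk.* Let $X_n=n-b\,|G\cap[n]|$. By (3), $G\in\mathcal D$ implies $\max_{n\le J}X_n\ge t$. Since $1-\pi+\pi\rho^b=\rho$, the process $\rho^{-X_n}$ is a nonnegative martingale with mean one. Doob's maximal inequality gives the bound. ∎

## Appendix B: Proof of Theorem 1

### B.1 Removing the Large Directions of the Error

Set $\Delta=\Delta_q$ and $\theta=\frac a2\eta^{(q-1)/2}$. The linear map $u\mapsto\Delta(u)$ has Hilbert–Schmidt norm $\|\Delta\|$. Let $B\subseteq\mathbb R^d$ be the span of its right singular vectors with singular value greater than $\theta$. By (2),

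$$\dim B\le\frac{\varepsilon^2M}{\theta^2}\le\frac{\eta M}q,\qquad \|\Delta(u)\|\le\theta\quad\text{for every unit }u\perp B. \tag{4}$$

For $G\subseteq[J]$, put $S_G=B+\operatorname{span}\{w_j:j\in G\}$. The groups that miss task $m$ form the family

$$\mathcal D_m=\{G\subseteq[J]:\operatorname{dist}(v_m,S_G)^2\ge\eta\},$$

which is closed under taking subsets.

If $G\notin\mathcal D_m$, the projection of $v_m$ onto $S_G$ has squared norm greater than $1-\eta$. Since the $v_m$ are orthonormal, these squared norms sum to at most $\dim S_G\le|G|+\dim B$. Taking expectations gives, for every $\pi$,

$$(1-\eta)\sum_{m=1}^M\mathbb P_\pi(G\notin\mathcal D_m)\le\pi J+\frac{\eta M}q. \tag{5}$$

### B.2 Uncovered Neurons Reveal the Feature

**Lemma 7.** *Let $G_1,\dots,G_b\in\mathcal D_m$ with $1\le b\le q-1$, and let $I=[J]\setminus\bigcup_lG_l$.*

*(i) If $b=q-1$, then $R_m(I)\ge c$.*

*(ii) If $b=q-2$, then $R_m(I)\ge1-\eta$.*

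*(iii) If task $m$ is $(1,1-\eta)$-hidden, then $|I|\ge q-b$.*

**Proof.** For $l\le b$, let $u_l$ be the normalized projection of $v_m$ onto $S_{G_l}^\perp$. Then $\langle u_l,v_m\rangle\ge\sqrt\eta$, and $u_l$ is orthogonal to $B$ and to every $w_j$ with $j\in G_l$.

(i) Write $\Delta(u_1,\dots,u_{q-1})=y-z$, where

$$y=\sum_{k=1}^M\alpha_{k,q}\Big(\prod_{l=1}^{q-1}\langle u_l,v_k\rangle\Big)v_k,\qquad z=\sum_{j\in I}\beta_{j,q}\Big(\prod_{l=1}^{q-1}\langle u_l,w_j\rangle\Big)w_j .$$

The covered neurons do not appear in $z$, because one factor vanishes for each of them. By (4), $\|y-z\|\le\theta$. Also

$$\|y\|^2\le\sum_k\langle u_1,v_k\rangle^2\le1,\qquad|\langle y,v_m\rangle|\ge a\eta^{(q-1)/2}=2\theta .$$

Hence $\|z\|\le2$ and $|\langle z,v_m\rangle|\ge\theta$. Since $z$ lies in the span of the neurons in $I$, we get $R_m(I)\ge\theta^2/4=c$.

(ii) Use the same contraction with $u_{q-1}=v_m$. Now $y=\lambda v_m$, where $|\lambda|\ge a\eta^{(q-2)/2}=2\theta/\sqrt\eta$. We still have $u_1\perp B$, so $\|v_m-z/\lambda\|\le\sqrt\eta/2$. Thus $R_m(I)\ge1-\eta/4$.

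(iii) Suppose that $b+|I|\le q-1$. For each $j\in I$, the hypothesis provides a unit vector orthogonal to $w_j$ whose inner product with $v_m$ is at least $\sqrt\eta$. Contract $\Delta$ with $u_1,\dots,u_b$ and with these $|I|$ vectors. Fill the remaining slots, of which there is at least one, with $v_m$.

Every neuron and every task other than $m$ contributes zero. Task $m$ contributes at least $a\eta^{(q-1)/2}=2\theta$ in absolute value. This contradicts (4). ∎

### B.3 Counting Hidden Tasks

**Parts (a) and (b).** For (a), take $b=q-1$ and $H=H(s,c)$. For (b), take $b=q-2$ and $H=H(s,1-\eta)$. Put $\rho=e^{-\eta/b}$, and let $\pi$ be as in Lemma 6. Then

$$\frac1b\le\pi\le\frac1{(1-\eta)b},\qquad\rho^{s+1}\le\eta .$$

If task $m$ is hidden, Lemma 7 shows that any $b$ members of $\mathcal D_m$ leave at least $s+1$ neurons uncovered. Lemma 6 gives

$$\mathbb P_\pi(G\notin\mathcal D_m)\ge1-\eta .$$

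For an arbitrary task $m$, no $b$ members of $\mathcal D_m$ cover $[J]$, by Lemma 7 and $R_m(\emptyset)=0$. Assign the neurons independently and uniformly to $b$ groups. At least one group lies outside $\mathcal D_m$, and each group has law $\mathbb P_{1/b}$. Since $\mathcal D_m$ is closed under taking subsets,

$$\mathbb P_\pi(G\notin\mathcal D_m)\ge\mathbb P_{1/b}(G\notin\mathcal D_m)\ge\frac1b .$$

Substituting both bounds into (5) yields

$$(1-\eta)^2\Big(H+\frac{M-H}b\Big)\le\frac J{(1-\eta)b}+\frac{\eta M}q .$$

Therefore

$$J\ge(1-\eta)^3[M+(b-1)H]-\eta M\ge(1-4\eta)[M+(b-1)H].$$

**Part (c).** Take $b=\lfloor q/2\rfloor$, $t=q-b$, $\rho=1-2/q$ and $H=H(1,1-\eta)$. Both $b$ and $t$ are at least $(q-1)/2$, and $\log\frac q{q-2}\ge\frac2{q-1}$. Hence $\rho^b,\rho^t\le e^{-1}$, and

$$\frac1q\le\pi\le\frac2{q(1-e^{-1})}.$$

By Lemma 7(iii) and Lemma 6, every hidden task has $\mathbb P_\pi(G\notin\mathcal D_m)\ge1-e^{-1}$. Dividing (5) by $\pi$ gives

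$$J\ge\frac{(1-\eta)(1-e^{-1})^2}2\,qH-\eta M\ge\frac q7H-\eta M .\qquad∎$$

### B.4 Nearly Orthogonal Features

Suppose the Gram matrix of the features is within $\kappa\le1/2$ of the identity in operator norm. Let $A$ equal $(\sum_mv_mv_m^\top)^{-1/2}$ on their span, and the identity on its orthogonal complement. The vectors $Av_m$ are orthonormal.

The tensor $A^{\otimes q}\Delta_q$ has the same form as $\Delta_q$, with features $Av_m$ and neurons $Aw_j/\|Aw_j\|$. Its norm is at most $(1-\kappa)^{-q/2}\|\Delta_q\|$. Each squared distance $1-R_m(I)$ changes by a factor between $(1+\kappa)^{-1}$ and $(1-\kappa)^{-1}$.

Theorem 1 therefore holds with its bound on $\varepsilon^2$ multiplied by $(1-\kappa)^q$, and with the levels $c$ and $1-\eta$ lowered by $2\kappa$. The analysis in [OSSW24] uses overlaps $o_d(1)/M$, for which $\kappa=o_d(1)$.

## Appendix C: Proof of Theorem 2

Give each task $m>n$ its own neuron, with direction $v_m$. We represent the first $n$ tasks using $N$ further neurons, where

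$$D=n+s-1,\qquad N=qD+2-n=(q-1)D+s+1 .$$

The total width is $M-n+N=M+(q-2)n+q(s-1)+2$, which is within the claimed bound.

**Nodes.** Label the integers $1,\dots,qD+2$ as $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_N$, in an order chosen below. For each node $z$, put $\lambda(z)=\prod_{z'\ne z}(z-z')^{-1}$, the product being over the other nodes. The divided difference on all nodes annihilates polynomials of degree at most $qD$:

$$\sum_{m=1}^n\lambda(\xi_m)g(\xi_m)+\sum_{j=1}^N\lambda(\zeta_j)g(\zeta_j)=0\qquad(\deg g\le qD). \tag{6}$$

The signs of $\lambda$ alternate along the nodes, and there are at least $2n$ nodes. We may thus choose $\xi_m\in\{2m-1,2m\}$ so that $\lambda(\xi_m)$ has the sign of $\alpha_{m,q}$. Set $r_m=(\alpha_{m,q}/\lambda(\xi_m))^{1/q}>0$.

**Neurons.** Let $\ell_1,\dots,\ell_n$ be the Lagrange basis at $\xi_1,\dots,\xi_n$, and let $\omega(z)=\prod_{m=1}^n(z-\xi_m)$. Choose orthonormal vectors $e_0,\dots,e_{s-1}$ orthogonal to all features. For $\Lambda>0$, define

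$$W(z)=\sum_{m=1}^nr_m\ell_m(z)\,v_m+\Lambda\,\omega(z)\sum_{k=0}^{s-1}z^ke_k .$$

This curve has degree at most $D$. It satisfies $W(\xi_m)=r_mv_m$ and $W(\zeta_j)\ne0$. Put $w_j=W(\zeta_j)/\|W(\zeta_j)\|$.

**Exactness.** Applying (6) to the entries of $W(z)^{\otimes q}$ gives

$$\sum_{m=1}^n\alpha_{m,q}v_m^{\otimes q}=-\sum_{j=1}^N\lambda(\zeta_j)W(\zeta_j)^{\otimes q}.$$

For $i<q$, the entries of $W(z)^{\otimes i}$ have degree at most $(q-1)D<N$. Interpolation at the $\zeta_j$ then expresses each $v_m^{\otimes i}$, $m\le n$, as a combination of the $w_j^{\otimes i}$. We can therefore choose the $\beta_{j,i}$ so that every $\Delta_i$ vanishes, and (2) gives $\hat f=f_*$. If all links equal $h_q$, only the coefficients $\beta_{j,q}$ are needed.

**Hiding.** The neurons assigned to tasks beyond $n$ are orthogonal to the curve and to $v_1,\dots,v_n$. They do not affect $R_m$ for $m\le n$.

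As $\Lambda\to\infty$, each $w_j$ on the curve converges to a unit multiple of $\sum_k\zeta_j^ke_k$. Any $s$ or fewer of these limits are linearly independent, by the Vandermonde determinant. So for every set $I$ of at most $s$ such neurons, $\Pi_I$ converges to the projection onto a subspace of $\operatorname{span}\{e_k\}$. Hence $R_m(I)\to0$. There are finitely many pairs $(m,I)$, so a large enough $\Lambda$ hides all of the first $n$ tasks. ∎

**Remark.**

- The exactness argument also works with $n=2$ and $s=0$. It represents two tasks by $q$ neurons, whose angles to both feature lines are bounded below in terms of $(a,q)$. Pairing the tasks gives the entry $q/2$ in Table 1.
- For fixed $s,c,\delta$, one can apply the construction separately to blocks of $\lceil qs/\delta\rceil$ tasks, with fresh vectors $e_k$ for each block when $d$ permits. All tasks are then hidden at width at most $(q-1+\delta)M+qs$. The $\beta_{j,i}$ are bounded in terms of $(q,a,s,c,\delta)$. Thus the threshold is attained without coefficients that grow with $M$.

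## Appendix D: Proof of Theorem 4

### D.1 A Vanishing Polynomial of Small Norm

In Lemma 7, each contraction loses a constant factor. The following lemma uses the symmetry of the tensors to avoid this.

**Lemma 8.** *Let $V$ be a unit vector in a Euclidean space. Let $\xi_1,\dots,\xi_{2b}$ be orthogonal to $V$, with $\sum_l\|\xi_l\|^2\le2b$. Define a symmetric tensor $Q$ of order $8b$ by*

$$\langle Q,X^{\otimes8b}\rangle=\langle V,X\rangle^{4b}\prod_{l=1}^{2b}\big(\langle V,X\rangle^2-\langle\xi_l,X\rangle^2\big).$$

*Then $\|Q\|^2\le4/3$.*

**Proof.** Let $\operatorname{Sym}$ denote symmetrization, which is an orthogonal projection. Expanding the product gives

$$Q=\sum_{i=0}^{2b}(-1)^i\operatorname{Sym}\big(V^{\otimes(8b-2i)}\otimes E_i\big),\qquad E_i=\operatorname{Sym}\sum_{|A|=i}\bigotimes_{l\in A}\xi_l^{\otimes2}.$$

Every slot of $E_i$ is orthogonal to $V$. Hence the summands are mutually orthogonal. For the same reason, the $i$-th summand is, up to sign, an average of $\binom{8b}{2i}$ orthogonal tensors of norm $\|E_i\|$. By the triangle inequality and Maclaurin's inequality,

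$$\|E_i\|\le\sum_{|A|=i}\prod_{l\in A}\|\xi_l\|^2\le\binom{2b}i .$$

Finally, $\binom{2b}i^2\le\binom{4b}{2i}\le4^{-i}\binom{8b}{2i}$. Therefore $\|Q\|^2\le\sum_{i\ge0}4^{-i}=4/3$. ∎

### D.2 Covering and Counting

Put

$$V_m=v_m^{\otimes r},\qquad W_j=w_j^{\otimes r},\qquad\lambda_m=1-\max_j\langle W_j,V_m\rangle^2,\qquad b=\Big\lfloor\frac{k-r}{8r}\Big\rfloor .$$

We must bound $\sum_m\lambda_m$. Note that $b\ge1$ and $r+8br\le k\le17br$.

**Assigning the error to tasks.** Let $V_m^*$ be the basis dual to the $V_m$ within their span. Its Gram matrix is the inverse of the Gram matrix of the $V_m$, so it has operator norm at most $2$. Contracting $r$ slots gives, for $i\ge k$,

$$\Delta_i(V_m^*)=\alpha_{m,i}v_m^{\otimes(i-r)}-\sum_j\beta_{j,i}\langle W_j,V_m^*\rangle\,w_j^{\otimes(i-r)}. \tag{7}$$

Set $\varepsilon_m^2=\sum_{i\ge k}\|\Delta_i(V_m^*)\|^2$. By (2), $\sum_m\varepsilon_m^2\le2\varepsilon^2M$. Call task $m$ *good* if $\varepsilon_m^2<\frac34\tau_k$. At most $3\varepsilon^2M/\tau_k$ tasks are not good.

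**Good tasks admit no small remainder.** In this section, let

$$\mathcal D_m=\big\{G\subseteq[J]:\operatorname{dist}(V_m,\operatorname{span}\{W_j:j\in G\})^2\ge\tfrac12\big\}.$$

We claim that if $m$ is good and $\lambda_m>0$, then any $b$ members of $\mathcal D_m$ leave more than $b\lambda_m$ neurons uncovered.

Suppose not. If a subspace $S$ has squared distance $\mu>0$ from $V_m$, project $V_m$ onto $S^\perp$ and divide by $\mu$. The result has the form $V_m+\xi$, with $\xi\perp V_m$ and $\|\xi\|^2=1/\mu-1$.

Apply this to the span of each of the $b$ groups, where $\mu\ge1/2$. Apply it also to each uncovered $W_j$, where $\mu\ge\lambda_m$. We obtain at most $2b$ vectors $\xi_l$, with

$$\sum_l\|\xi_l\|^2\le b+b\lambda_m\cdot\frac1{\lambda_m}=2b,$$

such that every $W_j$ is orthogonal to some $V_m+\xi_l$. Pad the list with zero vectors and take $Q$ from Lemma 8. Then $\langle Q,V_m^{\otimes8b}\rangle=1$, and $\langle Q,W_j^{\otimes8b}\rangle=0$ for every $j$.

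For $i\ge k$, the inner product of (7) with $Q\otimes v_m^{\otimes(i-r-8br)}$ is therefore exactly $\alpha_{m,i}$. By Cauchy–Schwarz,

$$\alpha_{m,i}^2\le\tfrac43\|\Delta_i(V_m^*)\|^2 .$$

Summing over $i\ge k$ gives $\tau_k\le\frac43\varepsilon_m^2$. This contradicts the goodness of $m$ and proves the claim.

**Counting.** Apply Lemma 6 with $\rho=e^{-1/b}$ and $t=\lfloor b\lambda_m\rfloor+1$. The density $\pi$ is the same for all tasks and satisfies $\pi\le1/(b(1-e^{-1}))$. For every good task,

$$\mathbb P_\pi(G\notin\mathcal D_m)\ge1-e^{-\lambda_m}\ge(1-e^{-1})\lambda_m ,$$

the case $\lambda_m=0$ being trivial.

The Gram matrix of the $V_m$ has operator norm at most $2$. Their squared projections onto $\operatorname{span}\{W_j:j\in G\}$ thus sum to at most $2|G|$. It follows that $G\notin\mathcal D_m$ for at most $4|G|$ tasks. Taking expectations,

$$\sum_{m\text{ good}}\lambda_m\le\frac{4\pi J}{1-e^{-1}}\le\frac{4J}{b(1-e^{-1})^2}\le\frac{200\,rJ}k .$$

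Each remaining task contributes at most one. Adding these contributions and dividing by $M$ proves Theorem 4. ∎
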